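# The minimax resolution of Brownian projections in context tree selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duarte, Fraiman, Galves, Ost and Vargas retrieve a context tree from functional responses by projecting them on Brownian paths, and prove consistency under Carleman's condition. We determine how far any such method can go. The stimuli form a fixed irreducible chain and the trees have bounded height. The norm of a response has $k$-th moment at most $a_k^k$, where $1=a_1=\dots=a_4\le a_5\le\dots\le\infty$. Laws are compared by the largest Wasserstein distance between their projections on directions in the Cameron–Martin unit ball. From $n$ responses seen through $N$ paths, the smallest separation at which the tree can be retrieved is, for large $n$, of order
$$
n^{-1/2}+\Big(N\sum_{k\le\log n}a_k^{-1}+N^{3/2}\min(N,\log n)^{1/2}\Big)^{-1},
$$
uniformly in $N$ and $(a_k)$. In particular, order $(n/\log n)^{1/3}$ paths are necessary and sufficient for the rate $n^{-1/2}$. With one path, the Kolmogorov–Smirnov algorithm of Duarte et al. has the optimal rate. Their vote over polynomially many paths cannot do better than order $(\log n)^{-3}$, whatever its deterministic thresholds.

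## 1. Introduction

Picture an experimenter who plays a random sequence of sounds to a volunteer and records one EEG curve for each sound. She wants to know which strings of past sounds govern the law of the curve. Since curves are hard to compare, she draws some Brownian paths and keeps only the inner products of each curve with these paths. How different must two laws be for her to notice?

This is the setting of Duarte et al. (2016), where the relevant strings form a context tree in the sense of Rissanen (1983). Their Algorithm 1 prunes a candidate tree by Kolmogorov–Smirnov tests along one Brownian direction, and their Theorem 4.1 proves it consistent. Their Algorithm 2 lets $N$ directions vote. They took $N=100$, and Hernández et al. (2021) later used 5000 Brownian bridges.

Consistency rests on a theorem of Cuesta-Albertos, Fraiman and Ransford (2006, 2007): under Carleman's condition, almost every direction drawn from a nondegenerate Gaussian law separates two given distinct laws. The condition is sharp for this purpose; see also Bélisle, Massé and Ransford (1997). These results are qualitative.

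The closest quantitative result we know is due to Cholaquidis (2026). He finds the minimax rate $1/\log n$ for estimating a law on a ball of $\mathbb R^d$ from one projection per observation, when the directions miss an open cap and satisfy suitable design conditions. His constants depend on $d$ and on the design. For functional data, Najman and Svarc (2026) bound the power of projection tests in terms of the average projected distance. That quantity measures the signal left after projecting, whereas we ask how much is lost. Tran and Schreuder (2025) also use an average over directions, in finite dimension.

The present paper finds the minimax separation for every number of paths and every moment sequence as in the abstract. The lower bound covers all procedures, including those that use the $N$ projections of a curve jointly. Carleman's series, cut at its term of order $\log n$, turns out to give the rate for fixed $N$. As $N$ grows, the tails cease to matter. A new procedure attains the bound, and a second lower bound shows that voting is far from doing so.

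Section 2 describes the ideas informally. Section 3 defines the model, and Section 4 gives the procedures and the two theorems. Section 5 draws the consequences for the protocol of Duarte et al. The proofs are in the Appendix.

## 2. Informal presentation of the approach

Suppose that two laws differ along a smooth direction $h$. The span of $N$ Brownian paths misses $h$, but it contains directions $h+sr$, where $r$ is Gaussian with norm at most of order $1/N$ and $s$ is a random number in $[0,1]$. The order $1/N$ is familiar from the theory of random information (Hinrichs et al., 2021). We would like to extrapolate from $s$ to $0$, much as in the simulation–extrapolation method of Cook and Stefanski (1994).

Extrapolation of order $K$ multiplies the sampling error by $e^{CK}$, so we can afford $K\approx\log n$. If the perturbation $\langle Y,r\rangle$ has $k$-th moment at most $b_k^k$, the extrapolation error is at most of order $1/\sum_{k\le K}b_k^{-1}$. For bounded variables this resembles the moment matching bound of Kong and Valiant (2017). The choice $b_k\approx a_k/N$ explains the Carleman term.

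There is a second effect. For a *fixed* curve $y$, the number $\langle y,r\rangle$ is Gaussian, and its size is only $N^{-3/2}\|y\|$. Heavy tails arise because its variance changes from curve to curve. We spend half of the projections on estimating that variance for each curve, and sort the curves accordingly. Within each class the perturbation has Gaussian moments up to order about $N$, whatever the tails of $Y$. The choice $b_k\approx\sqrt k\,N^{-3/2}$ explains the remaining term.

For the lower bound we cut a very smooth density into thin parallel stripes and give different stripes to different contexts. With high probability some direction is orthogonal to all the paths and crosses the stripes at an angle of order at least $1/N$. Integration along it erases them. For a Gaussian density this is the "pancake" construction of Diakonikolas, Kane and Stewart (2017) and Bruna et al. (2021). When $N$ is smaller than about $\log n$ we need a different density, adapted to the moments.

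## 3. Responses driven by context trees

Let $(X_m)_{m>-L}$ be a fixed stimulus chain on a finite alphabet. We assume that the blocks $X_{m-L+1}^m$, $m\ge1$, form an irreducible Markov chain on a set $\mathcal U$ of at least two strings of length $L$.

**Definition 1.** A *context tree* is a set $\tau$ of suffixes of strings of $\mathcal U$ such that each $u\in\mathcal U$ has exactly one suffix $c_\tau(u)$ in $\tau$. A string $v$ induces a *terminal branch* if the set of contexts having $v$ as a proper suffix is nonempty and all its members are one symbol longer than $v$. We require every terminal branch to have at least two members. The trivial tree $\tau_0=\{\emptyset\}$ is allowed.

Let $F=L^2([0,1])$. A *model* is a tree $\tau$ together with laws $(Q^w:w\in\tau)$ on $F$. Given the stimuli, the responses $Y_1,\dots,Y_n$ are independent, and $Y_m$ has law $Q^w$ with $w=c_\tau(X_{m-L+1}^m)$.

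**Remark 1.** Duarte et al. take $\tau$ to be the tree that generates the stimuli. Whether the responses follow that tree is what their experiment is meant to decide, so we leave $\tau$ unknown. Otherwise it could be read from the stimuli alone.

Put $\sigma_j=1/(\pi(j-\frac12))$ and $e_j(t)=\sqrt2\sin(t/\sigma_j)$. The $e_j$ form an orthonormal basis of $F$. Write $\Lambda\theta=\sum_j\sigma_j\theta_je_j$. A Brownian path is $\Lambda G$, where $G$ is a sequence of independent standard normal variables. The Cameron–Martin unit ball is
$$
\mathcal B=\{\Lambda\theta:|\theta|\le1\}=\Big\{h:\ h(0)=0,\ \int_0^1h'(t)^2dt\le1\Big\}.
$$
Let $P^h$ be the law of $\langle Y,h\rangle$ when $Y\sim P$. Let $\mathcal W$ be the Wasserstein distance of order 1 on the line, that is, the area between two distribution functions. We set
$$
D(P,Q)=\sup_{h\in\mathcal B}\mathcal W(P^h,Q^h).
$$

**Definition 2.** A *moment sequence* is any sequence $a$ with $1=a_1=\dots=a_4\le a_5\le\dots\le\infty$. The class $\mathcal P_a$ consists of the laws $P$ on $F$ with $\int\|y\|^kdP\le a_k^k$ for all $k$. The class $\mathcal M_a(\delta)$ consists of the models with laws in $\mathcal P_a$ in which every terminal branch contains two contexts $w,w'$ with $D(Q^w,Q^{w'})\ge\delta$.

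**Definition 3.** Let $W_1,\dots,W_N$ be independent Brownian paths, independent of the sample. An *$N$-projection procedure* selects a tree, possibly at random, as a function of the stimuli, the paths and the numbers $\langle Y_m,W_i\rangle$, $m\le n$, $i\le N$.

The lower bounds use models of a special kind. As in Duarte et al., a law $P$ is called *continuous* if $P^h$ has no atoms for any $h\ne0$.

**Definition 4.** Let $\bar\tau\ne\tau_0$. A *$\delta$-pair for $\bar\tau$* consists of a model with tree $\tau_0$ and a model with tree $\bar\tau$ whose laws are pairwise at $D$-distance at least $\delta$. All laws in both models belong to $\mathcal P_a$, are continuous and have bounded support.

In particular these laws satisfy the continuity and Carleman assumptions of Duarte et al.

## 4. Statistical selection from Brownian projections

For $x\ge1$ define
$$
S(x)=\sum_{1\le k\le x}\frac1{a_k},\qquad R(N,x)=NS(x)+N^{3/2}\min(N,x)^{1/2},
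$$
$$
\delta(n,N)=\frac1{\sqrt n}+\frac1{R(N,\log n)}.
$$
Since $1/a_k$ is nonincreasing, for $1\le x\le x'$ we have
$$
N^{3/2}\le R(N,x)\le2N^{3/2}x,\qquad S(x')\le\frac{2x'}xS(x),\qquad R(N,x')\le\frac{2x'}xR(N,x).\tag{4.1}
$$

For a string $v$, let $n_v$ be the number of responses whose stimulus block ends with $v$, and let $\hat Q^v$ be their empirical law. Each algorithm below *marks* some strings of length less than $L$, possibly including the empty string. It then prunes $\mathcal U$ until the internal nodes are exactly the suffixes of marked strings. The output equals $\tau$ whenever

$(\star)$ every string inducing a terminal branch of $\tau$ is marked, and no string with a suffix in $\tau$ is marked.

Write $KS$ for the Kolmogorov–Smirnov distance, and put
$$
\Delta^h(v)=\max_{b,b'}\sqrt{\frac{n_{bv}n_{b'v}}{n_{bv}+n_{b'v}}}\;KS\big((\hat Q^{bv})^h,(\hat Q^{b'v})^h\big),
$$
where $b,b'$ range over the symbols with $n_{bv},n_{b'v}>0$. Algorithm 1 of Duarte et al. marks $v$ if $\Delta^{W_1}(v)>t_1$. Their Algorithm 2 marks $v$ if more than $t_2$ of the statistics $\Delta^{W_1}(v),\dots,\Delta^{W_N}(v)$ exceed $t_1$. In both, the paths may be shared between nodes or drawn afresh at each node.

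Our procedure first sorts the curves. Put
$$
d=\lfloor N/5\rfloor,\qquad N_1=\lceil N/2\rceil,\qquad d'=N-N_1-d.
$$
If $N\ge2$, then $d'\ge N/5$. Using only the first $d$ coordinates of $W_{N_1+1},\dots,W_N$, choose $d'$ orthonormal coefficient vectors for which the corresponding combinations of these paths have their first $d$ coordinates equal to zero. The combinations $\tilde W_1,\dots,\tilde W_{d'}$ are independent copies of $\sum_{j>d}\sigma_jG_je_j$. Set
$$
\hat\rho(y)^2=\frac1{d'\sigma_{d+1}^2}\sum_{l\le d'}\langle y,\tilde W_l\rangle^2,\qquad F_0=\{\hat\rho\le1\},\qquad F_j=\{2^{j-1}<\hat\rho\le2^j\}\quad(j\ge1).
$$
If $N=1$, use the single class $F_0=F$.

For $0<\beta\le\infty$, let $\Phi_\beta$ be the set of 1-Lipschitz functions $\varphi$ on $\mathbb R$ with $\varphi(0)=0$ and $\sup\varphi-\inf\varphi\le\beta$. With $H$ the span of the $N$ paths, define
$$
\Gamma_\beta(P,Q)=\sum_{j\ge0}\ \sup_{g\in H,\,\|g\|\le1}\ \sup_{\varphi\in\Phi_\beta}\Big|\int_{F_j}\varphi(\langle y,g\rangle)\,d(P-Q)(y)\Big|.
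$$
For empirical laws, this depends on the responses only through their projections.

> **Algorithm 3** (threshold $t$).
> 1. If $N>n^{1/3}$, keep only $\lfloor n^{1/3}\rfloor$ paths and call this number $N$.
> 2. Put $\Gamma=\Gamma_\infty$ if $N\le n^{0.3}$, and $\Gamma=\Gamma_\infty+n^{0.01}\Gamma_{1/N}$ otherwise.
> 3. Mark $v$ if two observed strings $u,u'\in\mathcal U$ ending with $v$ satisfy $\Gamma(\hat Q^u,\hat Q^{u'})>t/\sqrt n$.
> 4. Return the pruned tree.

The algorithm does not use the moment sequence.

**Theorem 4.1.** *Let $0<\epsilon<1$. There are positive $c,C,t,n_0$, depending only on $\epsilon$ and the stimulus chain (including $L$), such that the following holds for every moment sequence $a$, every $n\ge n_0$ and every $N\ge1$.*

*(i) Algorithm 3 with threshold $t$ has error probability at most $\epsilon$ under every model in $\mathcal M_a(C\delta(n,N))$.*

*(ii) For every $\bar\tau\ne\tau_0$ there is a $c\delta(n,N)$-pair on which the two error probabilities of any $N$-projection procedure add up to at least $1-\epsilon$.*

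**Theorem 4.2.** *Let $0<\epsilon<1$. There are positive $c,C,t,n_0$, with the same dependence, such that the following holds for every $a$, every $n\ge n_0$ and every $N\ge1$.*

*(i) Algorithm 1 with $t_1=t$ has error probability at most $\epsilon$ under every model in $\mathcal M_a(C/S(\log n))$.*

*(ii) Put $M=1+\log N$. For every $\bar\tau\ne\tau_0$ there is a $\delta$-pair with*
$$
\delta=\frac{c}{M^2\,(M+S(\log n))}
$$
*on which the two error probabilities of Algorithm 2 add up to at least $1-\epsilon$, for all deterministic thresholds $t_1,t_2$.*

Appendices A.1 and A.2 prove Theorem 4.1, and Appendix A.3 proves Theorem 4.2.

## 5. Case study: the Ternary and Quaternary protocols

The stationary Ternary and Quaternary chains of Duarte et al. satisfy our assumption for any $L\ge3$. Take for $\bar\tau$ the tree of the stimuli. The lower bounds then compare a volunteer whose responses follow this tree with one whose responses ignore the stimuli.

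The following table gives the order of $\delta(n,N)$ for some fixed sequences $a$.

| Responses | $N\le\log n$ | $N\ge\log n$ |
|---|---|---|
| bounded, $a_k=1$ | $1/(N\log n)$ | $n^{-1/2}+(N^3\log n)^{-1/2}$ |
| Gaussian tails, $a_k\asymp\sqrt k$ | $1/(N\sqrt{\log n}+N^2)$ | the same |
| exponential tails, $a_k\asymp k$ | $1/(N\log\log n+N^2)$ | the same |
| $\sum 1/a_k<\infty$ | $1/N^2$ | the same |

Three conclusions follow from the theorems.

1. For fixed $N$, the resolution tends to zero exactly when $\sum1/a_k$ diverges, and it can do so arbitrarily slowly. Algorithm 1 already has the optimal rate.
2. The rate $n^{-1/2}$ is reached exactly when $N$ is at least of order $(n/\log n)^{1/3}$. Four moments then suffice. Appendix A.2 shows that this rate cannot be improved even by observing the whole curves.
3. If $N$ is at most a fixed power of $n$, Algorithm 2 fails at a separation of order $(\log n)^{-3}$, even for bounded responses.

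These are worst-case statements. The hard laws depend on $n$ and $N$, so there is no conflict with consistency under a fixed model. The theorems concern curves in $L^2$ rather than on a fixed grid, and give no numerical verdict on the EEG data. We do not claim that the powers of $M$ in Theorem 4.2(ii) are optimal, or that Algorithm 3 is computationally efficient.

## Appendix A. Mathematical proofs

Constants $c,C$ may change from line to line. They never depend on $n$, $N$, $a$ or the response laws. By the ergodic theorem there is $c_*>0$ such that, with probability tending to one,
$$
n_u\ge c_*n\quad\text{for all }u\in\mathcal U.\tag{A.1}
$$

### A.1. Proof of Theorem 4.1(i)

The result follows from Proposition 1, which bounds the sampling error, and Proposition 2, which bounds the signal from below.

**Proposition 1.** *Let $N\le n^{1/3}$ and $P\in\mathcal P_a$. Let $\hat P$ be the empirical law of $n'\in[c_*n,n]$ independent draws from $P$, independent of the paths. Then $\mathbb E\,\Gamma(\hat P,P)\le Cn^{-1/2}$.*

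*Proof.* We use Theorem 1.1 of Boedihardjo (2024). For a random vector $Z$ in a Euclidean space, consider the supremum over unit directions of the distance $\mathcal W$ between the projected law and the projected empirical law of $n'$ draws. Its expectation is at most $C(\mathbb E\|Z\|^3)^{1/3}/\sqrt{n'}$, with $C$ absolute.

Given the paths, apply this to the orthogonal projection of $Y1_{\{Y\in F_j\}}$ on $H$. Since $\varphi(0)=0$, it bounds the $j$-th term of $\Gamma_\beta$ for every $\beta$. For fixed $y$ and $j\ge1$, Markov's inequality gives $\mathbb P(y\in F_j)\le2^{1-j}\|y\|$. By Jensen's inequality and $a_4=1$, the $j$-th term therefore has expectation at most
$$
C2^{-j/3}n^{-1/2}.\tag{A.2}
$$
This settles $\Gamma_\infty$.

Now let $N>n^{0.3}$ and $\beta=1/N$. Put $\bar r=1+\max_m\|Y_m\|$, so that $\mathbb E\bar r\le2n^{1/4}$. On the ball of radius $\bar r$ in $H$, the functions $\varphi(\langle\cdot,g\rangle)$ are bounded by $1/N$. Covering $\varphi$ and $g$ separately shows that their uniform entropy at scale $x\le1$ is at most $C\bar r/x+N\log(C\bar r/x)$. Symmetrization and Dudley's inequality bound the expected $j$-th term by
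$$
\frac C{\sqrt n}\,\mathbb E\int_0^{1/N}\Big(\frac{\bar r}x+N\log\frac{C\bar r}x\Big)^{1/2}dx
\le\frac C{\sqrt n}\,\mathbb E\Big(\frac{\bar r\log n}N\Big)^{1/2}\le Cn^{-0.52}.
$$
The geometric mean of this bound and (A.2) is $C2^{-j/6}n^{-0.51}$. Summing over $j$ finishes the proof. ∎

Proposition 2 needs three lemmas. The first follows the method of Bang (1953) and Nazarov, Sodin and Volberg (2004). Theorem B of the latter involves a regularity index of the sequence of derivative bounds. The choice of $q$ below avoids that index.

**Lemma 1.** *Let $0<\eta<1$ and $0<A_1\le\dots\le A_K<\infty$ with $\sum_k1/A_k\ge4e$. Put $M_k=A_1\cdots A_k$ and $M_0=1$. Let $f\in C^K([0,1])$ satisfy $|f^{(k)}|\le M_k$ for $1\le k\le K$. If $|f|\le\gamma:=e^{-160K/\eta}$ on a set of measure at least $\eta$, then $|f|\le1$ on $[0,1]$.*

*Proof.* Enlarging the $A_k$ by a common factor, assume $\sum1/A_k=4e$. Then $A_j\ge j/(4e)$, so $M_j\ge j!(4e)^{-j}$. Let $q$ be the first index with $\sum_{k\le q}1/A_k\ge2e$, and put $p=\lceil q/2\rceil$. Since $\sum_{k\ge q}1/A_k\ge2e$, monotonicity gives
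$$
A_q\le K/(2e),\qquad\sum_{k\le p}1/A_k\ge e.
$$

Cut $[0,1]$ into $\lceil2eK/q\rceil$ equal intervals. Their length $\ell$ lies between $q/(7K)$ and $q/(2eK)$. In one of them, say $I$, the set $\{|f|\le\gamma\}$ has measure at least $\eta\ell$. It thus contains $q$ points of $I$ with gaps at least $\eta\ell/q$.

Let $f_0$ be the polynomial of degree less than $q$ that interpolates $f$ at these points. The divided differences of order $i$ are at most $\gamma(2q/(\eta\ell))^i/i!$ in absolute value. Newton's formula gives, on $I$ and for $j<p$,
$$
|f_0^{(j)}|\le\gamma\sum_{i\ge j}\Big(\frac{2q}{\eta\ell}\Big)^i\frac{\ell^{i-j}}{(i-j)!}
\le\gamma e^{2K/\eta}\frac{(56eK/\eta)^j}{j!}M_j\le e^{-5K}M_j.
$$
By Rolle's theorem, $(f-f_0)^{(j)}$ has at least $q-j\ge q/2$ zeros in $I$. Hence, on $I$,
$$
|(f-f_0)^{(j)}|\le\frac{M_q\ell^{q-j}}{(q-j)!}\le M_j\Big(\frac{2eA_q\ell}q\Big)^{q-j}\le M_j(2e)^{-(q-j)}.
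$$

Say that $x$ has *level $k$* if $|f^{(j)}(x)|\le e^{j-k}M_j$ for $0\le j\le k$. The two displays show that the points of $I$ have level $p$. Suppose that $x$ has level $k\ge1$ and $|x'-x|\le1/(eA_k)$. Taylor's formula gives, for $j<k$,
$$
|f^{(j)}(x')|\le\sum_{l=0}^{k-j}e^{j+l-k}M_{j+l}\frac{|x'-x|^l}{l!}\le e^{j-k+1}M_j.
$$
So $x'$ has level $k-1$. Since $\sum_{k\le p}1/(eA_k)\ge1$, every point of $[0,1]$ has level $0$. ∎

For a finite signed measure $\nu$ and an integrable function $U$, write
$$
\mathcal W_\beta(U;\nu)=\sup_{\varphi\in\Phi_\beta}\Big|\int\varphi(U)\,d\nu\Big|.
$$
Let $\kappa$ be the probability density proportional to $(\sin(x/4)/x)^4$. Its Fourier transform vanishes outside $[-1,1]$, so Bernstein's inequality gives $\|\kappa^{(k)}\|_1\le1$ for all $k$. For $\varphi\in\Phi_\beta$ and $T>0$, let $\varphi_T$ be the convolution of $\varphi$ with $T\kappa(T\cdot)$, minus its value at $0$. With an absolute constant $c_0$,
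$$
\varphi_T\in\Phi_\beta,\qquad|\varphi-\varphi_T|\le c_0/T,\qquad|\varphi_T^{(k)}|\le T^{k-1}\quad(k\ge1).\tag{A.3}
$$

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $|\nu|\le\mu$, where $\mu$ has mass at most $\omega$. Let $U$ be $\mu$-integrable, and suppose that*
$$
\int|V|^kd\mu\le\omega b_k^k\quad(1\le k\le K),
$$
*where $0<b_1\le\dots\le b_K\le\infty$ and $b_1<\infty$. If $\mathcal W_\beta(U;\nu)\ge C_0\omega/\sum_kb_k^{-1}$ and $0<\eta<1$, then*
$$
\mathcal W_\beta(U+sV;\nu)\ge C_0^{-1}e^{-160K/\eta}\,\mathcal W_\beta(U;\nu)
$$
*for all $s\in[0,1]$ outside a set of measure at most $\eta$.*

*Proof.* Decreasing $K$, we may assume $b_K<\infty$. We may also assume that $V$ is not zero almost everywhere. Put $w=\mathcal W_\beta(U;\nu)$ and choose $\varphi\in\Phi_\beta$ with $|\int\varphi(U)d\nu|\ge w/2$. Set
$$
T=\frac{2(c_0+2)\omega}w,\qquad f(s)=\frac T\omega\int\varphi_T(U+sV)\,d\nu.
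$$
By (A.3), $|f(0)|\ge2$ and $|f^{(k)}|\le T^km_k$ for $1\le k\le K$, where $m_k=\omega^{-1}\int|V|^kd\mu$.

With $m_0=1$, the $m_k$ are moments of a probability law on $[0,\infty)$, obtained by putting any missing mass at $0$. Thus $A_k=Tm_k/m_{k-1}$ is nondecreasing. Carleman's inequality $\sum(x_1\cdots x_k)^{1/k}\le e\sum x_k$ gives
$$
\sum_k\frac1{A_k}\ge\frac1{eT}\sum_km_k^{-1/k}\ge\frac1{eT}\sum_k\frac1{b_k}\ge4e,
$$
if we take $C_0=8e^2(c_0+2)$. Since $|f(0)|>1$, Lemma 1 shows that $|f|>e^{-160K/\eta}$ outside a set of measure less than $\eta$. Finally, $\mathcal W_\beta(U+sV;\nu)\ge\omega|f(s)|/T$. ∎

Put $\rho(y)^2=\sigma_{d+1}^{-2}\sum_{j>d}\sigma_j^2\langle y,e_j\rangle^2$. Then $\rho(y)\le\|y\|$. For $N\ge2$ and fixed $y$, the variable $\hat\rho(y)$ has the law of $\rho(y)\chi$, where $d'\chi^2$ is chi-squared with $d'$ degrees of freedom.

**Lemma 3.** *Let $h=\Lambda\theta$ with $|\theta|=1$, and let $0<\eta<1$. On an enlarged probability space there are a real variable $s$ and a centred Gaussian element $r$ of $F$ with these properties, where $C$ depends only on $\eta$.*

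*(a) The three objects $s$, $r$ and $(W_i)_{i>N_1}$ are independent, and $s$ has a density bounded by $C$.*

*(b) With probability at least $1-\eta$, $s\in[0,1]$ and $h+sr\in H$.*

*(c) $\operatorname{Var}\langle y,r\rangle\le CN^{-3}\rho(y)^2$ for all $y$, and $\mathbb E\|r\|^2\le CN^{-2}$.*

*Proof.* Let $E\subset\ell^2$ be spanned by $\theta$ and the first $d$ coordinate vectors. For $i\le N_1$, split the Gaussian sequence defining $W_i$ into independent components:
$$
W_i=\Lambda(\xi_i\theta+G_i'+G_i'').
$$
Here $G_i'$ is the component in $E\cap\theta^\perp$, and $G_i''$ is the component orthogonal to $E$.

As a function of $(G_i')$, choose a subspace $\mathcal N\subset\mathbb R^{N_1}$ of dimension $N_1-d\ge N/5$ on which $\sum x_iG_i'=0$. The projection $\zeta$ of $\xi=(\xi_i)$ on $\mathcal N$ is standard normal in $\mathcal N$. Hence $|\zeta|\ge c_1\sqrt N$ with probability at least $1-\eta/2$, for some $c_1=c_1(\eta)>0$. Put $\lambda=\eta c_1\sqrt N/2$.

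If $N\ge3$, then $\dim\mathcal N\ge2$. Take $s$ uniform on $[0,1]$ and independent of the paths. With probability at least $1-\eta$ we have $\lambda/s\le|\zeta|$, and we then choose a unit vector $x\in\mathcal N$ with $x\cdot\xi=\lambda/s$. Otherwise choose any unit vector of $\mathcal N$.

If $N\le2$, then $N_1=1$ and $d=0$. Take $x=\operatorname{sign}\xi_1$ and $s=\lambda/|\xi_1|$. This variable has density at most $C/\lambda$, and it lies in $[0,1]$ with probability at least $1-\eta$.

In both cases $x$ is a unit vector determined by $(s,\xi,G')$. So $r=\lambda^{-1}\Lambda\sum x_iG_i''$ is independent of $(s,\xi,G')$ and has the law of $\lambda^{-1}\Lambda G_1''$. This gives (a). On the favourable event, $h+sr=(s/\lambda)\sum x_iW_i$, which gives (b).

Since $E$ contains the first $d$ coordinate vectors, $\operatorname{Var}\langle y,r\rangle\le\lambda^{-2}\sigma_{d+1}^2\rho(y)^2$. Summing over $y=e_j$ gives $\mathbb E\|r\|^2\le\lambda^{-2}\sum_{j>d}\sigma_j^2$. These two bounds give (c). ∎

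**Proposition 2.** *For $0<\epsilon'<1$ there are $C,n_0$ with the following property. Let $n\ge n_0$, and let $P,Q\in\mathcal P_a$ satisfy $D:=D(P,Q)\ge C/R(N,\log n)$. With probability at least $1-\epsilon'$,*
$$
\Gamma_\infty(P,Q)\ge n^{-0.01}D/C,\tag{A.4}
$$
*and, if $N\ge\log n$,*
$$
\Gamma_\infty(P,Q)+n^{0.01}\Gamma_{1/N}(P,Q)\ge D/C.\tag{A.5}
$$

*Proof.* Put $\eta=\epsilon'/10$, and call an event *likely* if it has probability at least $1-\eta$. We intersect fewer than ten such events. Constants may depend on $\eta$.

Choose $h=\Lambda\theta$ with $|\theta|=1$ and $\mathcal W(P^h,Q^h)\ge D/2$. Take $s,r$ from Lemma 3, and set
$$
U=\langle\cdot,h\rangle,\qquad V=\langle\cdot,r\rangle,\qquad\nu=P-Q,\qquad\mu=P+Q.
$$
Let $\nu_j$ be the restriction of $\nu$ to $F_j$. By Lemma 3(a), there is $\eta_1\in(0,1)$ such that $s$ is likely to avoid any given set of measure at most $2\eta_1$ determined by $r$ and the classes $F_j$.

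The event in Lemma 3(b) and the event $\|r\|\le C/N$ are likely. On them $\|h+sr\|\le C$. The class $\Phi_\beta$ is stable under $\varphi\mapsto\varphi(C\cdot)/C$ for $C\ge1$. Thus, for all $\beta$,
$$
\Gamma_\beta(P,Q)\ge c\sum_j\mathcal W_\beta(U+sV;\nu_j)\ge c\,\mathcal W_\beta(U+sV;\nu).\tag{A.6}
$$

We claim that there are $C_1,C_2$ such that, for any fixed $\beta$ and integer $K\ge1$, on at most two further likely events,
$$
\mathcal W_\beta(U;\nu)\ge\frac{C_1}{R(N,K)}\quad\Longrightarrow\quad\Gamma_\beta(P,Q)\ge e^{-C_2K}\,\mathcal W_\beta(U;\nu).\tag{A.7}
$$
Write $R_2=N^{3/2}\min(N,K)^{1/2}$.

*First case: $R_2\le10NS(K)$.* Then $R(N,K)\le11NS(K)$. Apply Lemma 2 with $\omega=2$, $b_k=Ca_k/N$ and $\eta_1$. Together with (A.6), this gives (A.7).

*Second case: $R_2>10NS(K)$.* Then $N>10$ and $R(N,K)\le2R_2$. Put
$$
K'=\min(K,\lfloor d'/2\rfloor)\ge\min(K,N)/20.
$$
The formula for chi-squared moments and Stirling's formula give $\mathbb E\chi^{-d'/2}\le C^{d'}$. By Jensen's inequality, $\mathbb E\chi^p\le C^{|p|}$ for $-d'/2\le p\le4$.

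Fix $y$ and write $\hat\rho(y)=\rho(y)\chi$. If $y\in F_j$, then $\rho(y)\le2^j/\chi$. If moreover $j\ge1$, then $1\le(2^{1-j}\|y\|\chi)^4$. The variable $V(y)$ is Gaussian and independent of $\chi$. Using Lemma 3(c) and $a_4=1$, we obtain
$$
\mathbb E\int_{F_j}|V|^kd\mu\le C16^{-j}\big(C2^j\sqrt k\,N^{-3/2}\big)^k\qquad(j\ge0,\ 0\le k\le K'),
$$
with the convention $0^0=1$. Apply Markov's inequality with factors $C2^{j+k}$ and sum over $j,k$. It is then likely that the moment hypotheses of Lemma 2 hold on every $F_j$, for $k\le K'$, with
$$
\omega=C8^{-j},\qquad b_k=C2^j\sqrt k\,N^{-3/2}.
$$

The threshold in Lemma 2 for $F_j$ is at most $C4^{-j}/R_2$. If $C_1$ is large, these thresholds add up to at most $\frac12\mathcal W_\beta(U;\nu)$. Let $\mathcal J$ be the set of $j$ for which $\mathcal W_\beta(U;\nu_j)$ reaches its threshold. By subadditivity,
$$
\sum_{j\in\mathcal J}\mathcal W_\beta(U;\nu_j)\ge\tfrac12\mathcal W_\beta(U;\nu).
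$$
For each $j\in\mathcal J$, Lemma 2 excludes a set of values of $s$ of measure at most $\eta_1$. By Markov's inequality in $s$, outside a set of measure $2\eta_1$ the indices that do not exclude $s$ carry at least half of the last sum. Now (A.6) gives (A.7).

Take $K=\lfloor0.01\log n/C_2\rfloor$. For large $n$ we have $K\ge1$, and $R(N,K)\ge cR(N,\log n)$ by (4.1). Since $\mathcal W_\infty(U;\nu)\ge D/2$, (A.7) gives (A.4).

For (A.5), choose $\varphi\in\Phi_\infty$ with $|\int\varphi(U)d\nu|\ge D/3$, and let $\psi=\varphi_T$ with $T=N$. By (A.3), $\varphi-\psi\in C\Phi_{1/N}$. If $|\int(\varphi-\psi)(U)d\nu|\ge D/6$, then $\mathcal W_{1/N}(U;\nu)\ge cD$, and (A.7) gives (A.5).

Otherwise, the function $f(x)=\int\psi(U+xV)d\nu$ satisfies $|f(0)|\ge D/6$. By Lemma 3(c) it is likely that
$$
\sup|f''|\le N\int V^2d\mu\le CN^{-2}.
$$
The affine function $f(0)+f'(0)x$ has absolute value at least $\eta_1|f(0)|/4$ on $[0,1]$, outside a set of measure at most $\eta_1$. As $N\ge\log n$, we have $R(N,\log n)\le2N^2$. So $\sup|f''|\le\eta_1D/48$ once the constant in the hypothesis is large enough. It is therefore likely that $|f(s)|\ge\eta_1D/48$, and (A.6) gives (A.5). ∎

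*Proof of Theorem 4.1(i).* By (4.1), $\delta(n,\lfloor n^{1/3}\rfloor)\le Cn^{-1/2}$. We may thus assume $N\le n^{1/3}$. Condition on stimuli satisfying (A.1). By Proposition 1 we can choose $t$ such that, with probability at least $1-\epsilon/3$,
$$
\Gamma(\hat Q^u,Q^{c_\tau(u)})\le\frac t{2\sqrt n}\quad\text{for all }u\in\mathcal U.
$$
By the triangle inequality, no string with a suffix in $\tau$ is then marked.

In each terminal branch choose $w,w'$ with $D(Q^w,Q^{w'})\ge C\delta(n,N)$, and apply Proposition 2 with $\epsilon'=\epsilon/(3|\mathcal U|)$. If $N\le n^{0.3}$, then (A.4) and (4.1) give $\Gamma(Q^w,Q^{w'})\ge cn^{-0.46}/\log n$. If $N>n^{0.3}$, use (A.5) and $\delta(n,N)\ge n^{-1/2}$. In both cases $\Gamma(Q^w,Q^{w'})>2t/\sqrt n$ when $C$ and $n$ are large. The string inducing the branch is then marked, and $(\star)$ holds. ∎

### A.2. Proof of Theorem 4.1(ii)

We first construct the smooth density, and then cut it into stripes in Proposition 3. Products of functions $\sin x/x$ are a classical tool in the Denjoy–Carleman theorem (Hörmander, 1983, Section 1.3). What we need is a radial version whose bandwidth grows only *additively* with the dimension.

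**Lemma 4.** *Let $q\ge2$ and $K\ge1$ be integers. Put $\bar a_k=\min(a_k,K)$ and*
$$
\Omega=192\Big(S(K)+\sqrt{q\min(q,K)}\Big).
$$
*There is a probability density $p$ on $\mathbb R^q$ with $\int|y|^kp\le\bar a_k^k$ for $k\le K$ and with the following property. Let $g$ be the restriction of $p$ to any line, parametrized by arc length. Let $\psi:\mathbb R\to[0,1]$ be measurable and periodic, with period at most $1/\Omega$ and mean $\bar\psi$. Then*
$$
\Big|\int\psi g-\bar\psi\int g\Big|\le e^{-K}\int g.\tag{A.8}
$$

*Proof.* If the period is $b$, periodizing $g$ bounds the left side of (A.8) by $\sum_{l\ne0}|\hat g(2\pi l/b)|$.

If $K\le q$, take the centred Gaussian density with covariance $I/(2q)$. Its $k$-th absolute moment is at most $((q+k)/(2q))^{k/2}\le1$. Since $\Omega^2\ge qK$, the sum above is at most
$$
2\sum_{l\ge1}e^{-\pi^2l^2\Omega^2/q}\int g\le e^{-K}\int g.
$$

If $K>q$, put $\bar S=\sum_{k\le K}1/\bar a_k\le S(K)+1$ and $\ell=q+\lceil\bar S\rceil$. Let $\Theta(x)=(2\sin(x/2)/x)^2$, and let $p_0$ be the density proportional to
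$$
\Theta(|y|)^\ell\prod_{j\le K}\Theta(|y|/\bar a_j).
$$
Since $\Theta(x)\ge e^{-x}$ on $[0,1]$, the integral of this product is at least $e^{-2\ell}$ times the volume of the unit ball. Since $\Theta(x)\le\min(1,2/x)^2$ for $x>0$, we have $x^k\prod_j\Theta(x/\bar a_j)\le(2\bar a_k)^k$ for $k\le K$. In polar coordinates,
$$
\int_{|y|>30}|y|^kp_0\le(2\bar a_k)^ke^{2\ell}q\int_{30}^\infty x^{q-1}(2/x)^{2\ell}dx
\le(2\bar a_k)^k(4e^2/30)^\ell\le(2\bar a_k)^k.
$$
Hence $\int|y|^kp_0\le(32\bar a_k)^k$, and $p(y)=32^qp_0(32y)$ has the required moments.

The function $\Theta$ is even and entire, with $|\Theta(z)|\le e^{|z|}$. So the restriction $g$ of $p$ to a line is integrable and entire of exponential type at most $32(\ell+\bar S)\le64\ell\le\Omega$. By the Paley–Wiener theorem, $\hat g$ vanishes outside $[-\Omega,\Omega]$. The left side of (A.8) is therefore zero. ∎

We identify $\mathbb R^q$ with the span of $e_1,\dots,e_q$. From now on $\xi_1,\xi_2,\dots$ are independent and uniform on $[0,1]$, and independent of all other variables.

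**Proposition 3.** *Fix $J\ge2$. There are $c,n_0$, depending only on $J$, with the following property. For $n\ge n_0$, $q\ge2$ and $0<\alpha\le1$, there are continuous laws $Q_1,\dots,Q_J\in\mathcal P_a$, with bounded and disjoint supports, such that*
$$
D(Q_i,Q_j)\ge\frac{c\,\alpha}{S(\log n)+\sqrt{q\min(q,\log n)}}\qquad(i\ne j).
$$
*Moreover, for every unit vector $\mathbf v\in\mathbb R^q$ with $\langle\mathbf v,e_1\rangle\ge\alpha$, their images under the orthogonal projection of $F$ on $\mathbf v^\perp$ are pairwise within $n^{-2}$ in total variation.*

*Proof.* Take $K=\lceil3\log n\rceil$, and let $Z$ have the density of Lemma 4. Put $b=\alpha/\Omega$. Let $E_i$ be the event that the fractional part of $Z_1/b$ lies in $[\frac{i-1}J,\frac{i-1/2}J)$.

Along a line of direction $\mathbf v$, the indicator of $E_i$ has period at most $1/\Omega$ and mean $1/(2J)$. With $\Pi$ the projection on $\mathbf v^\perp$, (A.8) gives
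$$
\big|\mathbb P(E_i\mid\Pi Z)-1/(2J)\big|\le e^{-K}.\tag{A.9}
$$
Also $\mathbb P(|Z|>e\bar a_K)\le e^{-K}$, by Markov's inequality.

Let $Z^{(i)}$ be $Z$ conditioned on $E_i\cap\{|Z|\le e\bar a_K\}$. For large $n$ this event has probability at least $1/(3J)$. Thus $\mathbb E|Z^{(i)}|^k\le(3Ja_k)^k$ for $k\le K$, and the truncation gives the same bound for $k>K$. By (A.9), the law of $\Pi Z^{(i)}$ is within $CJe^{-K}\le n^{-2}/2$ of that of $\Pi Z$.

Let $Q_i$ be the law of
$$
\frac{Z^{(i)}}{6J}+\sum_{j>q}2^{-j}\xi_je_j.
$$
The added series has norm at most $1/2$, so $Q_i\in\mathcal P_a$. It makes $Q_i$ continuous, and it does not increase total variation distances.

The supports of the first coordinate under $Q_i$ and $Q_j$ are at distance at least $b/(12J^2)$. Since $\sigma_1e_1\in\mathcal B$, we get $D(Q_i,Q_j)\ge\sigma_1b/(12J^2)$. The stated bound follows from (4.1). ∎

**Lemma 5.** *Consider some Brownian paths, and let $\mathbf G$ be the matrix whose rows are their first $q$ standard normal coefficients. Let $z$ be the projection of the first coordinate vector on $\ker\mathbf G$. If $z\ne0$, there is a unit vector $\mathbf v\in\mathbb R^q$, orthogonal to these paths, with $\langle\mathbf v,e_1\rangle\ge|z|/(2q)$.*

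*Proof.* Normalize $\sum_{j\le q}z_je_j/\sigma_j$, which is orthogonal to the paths. Its first coordinate is $|z|^2/\sigma_1$ and its norm is at most $|z|/\sigma_q$. Finally, $\sigma_q/\sigma_1=1/(2q-1)$. ∎

*Proof of Theorem 4.1(ii).* Let $J=|\bar\tau|$. Given laws $Q_1,\dots,Q_J$, form a pair by using $Q_1$ for $\tau_0$ and assigning $Q_1,\dots,Q_J$ to the contexts of $\bar\tau$. It suffices to treat the two terms of $\delta(n,N)$ separately.

Apply Lemma 5 to all $N$ paths, with $q=2N$. Then $|z|^2$ has the law $\mathrm{Beta}(N/2,N/2)$. So there is $c_1>0$, independent of $N$, such that $|z|\ge c_1$ with probability at least $1-\epsilon/2$. Take the laws of Proposition 3 with $\alpha=c_1/(4N)$. They do not depend on the paths, and their separation is at least $c/R(N,\log n)$.

Condition on the stimuli and on paths with $|z|\ge c_1$. The observed numbers are functions of the projections of the responses on $\mathbf v^\perp$. Their joint laws under the two models are therefore within $n\cdot n^{-2}$ in total variation. The error probabilities add up to at least $1-\epsilon/2-1/n$.

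For the other term, let $Q_i$ be the law of $\frac12(B_ie_1+\sum_{j\ge1}2^{-j}\xi_je_j)$, where $B_i$ is Bernoulli with mean $\frac12+i\gamma/\sqrt n$. These laws are continuous and supported in the unit ball. Comparing means gives $D(Q_i,Q_j)\ge\sigma_1\gamma/(2\sqrt n)$. The Kullback–Leibler divergence between the two full samples is at most $CJ^2\gamma^2$. For small $\gamma$, Pinsker's inequality gives the conclusion, even for procedures that see the whole curves. ∎

### A.3. Proof of Theorem 4.2

We condition throughout on stimuli satisfying (A.1). The number of nodes is bounded, so union bounds over nodes only affect constants.

*Proof of (i).* For $N=1$ we have $\Gamma_\infty(P,Q)=\mathcal W(P^g,Q^g)$ with $g=W_1/\|W_1\|$. Since $a_4=1$, for every $x>0$,
$$
\mathcal W(P^g,Q^g)\le2x\,KS(P^g,Q^g)+x^{-3}.
$$
Thus $\mathcal W\le3KS^{3/4}$. If $D(P,Q)\ge C/S(\log n)$ and $n$ is large, (A.4) gives $KS(P^{W_1},Q^{W_1})\ge n^{-0.1}$ with probability at least $1-\epsilon'$, for any prescribed $\epsilon'$.

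By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\epsilon/3$ the projected empirical distribution functions of all $u\in\mathcal U$ are uniformly within $C/\sqrt n$ of their means. Those of shorter strings are convex combinations of these. Hence $\Delta^{W_1}(v)\le C'$ if $v$ has a suffix in $\tau$, while $\Delta^{W_1}(v)\ge cn^{0.4}-C'$ if $v$ induces a terminal branch. With $t=C'$, small $\epsilon'$ and large $n$, condition $(\star)$ holds with probability at least $1-\epsilon$. ∎

*Proof of (ii).* We couple two samples so that, with high probability, every vote is the same in both.

Let $W_1,\dots,W_{N'}$, with $N'\le CN$, be all the paths the algorithm may use. Put $q=\lceil C_3M\rceil$ and apply Lemma 5 to each path separately. The usual bound for spherical caps gives $\mathbb P(|z|^2<1/2)\le2e^{-q/4}$. For large $C_3$, with probability at least $1-\epsilon/5$, every path is therefore orthogonal to some unit vector $\mathbf v\in\mathbb R^q$ with $\langle\mathbf v,e_1\rangle\ge1/(3q)$. Call this event $\mathcal E$.

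Take $Q_1,\dots,Q_J$ from Proposition 3, with $J=|\bar\tau|$ and $\alpha=1/(3q)$. On $\mathcal E$, for every $i$, the laws $Q_1^{W_i},\dots,Q_J^{W_i}$ are pairwise within $n^{-2}$ in total variation.

Let $P_0$ be the law of $\frac12\xi_1e_1+\iota\sum_{j\ge2}2^{-j}\xi_je_j$, where $0<\iota\le1$. This law is continuous and supported in the unit ball. Choose $\iota$ so small that, with probability at least $1-\epsilon/5$, every path ranks $n$ independent draws from $P_0$ in the order of their first coordinates or in the reverse order. On this event, all paths give the same value $\Delta_0(v)$ to the statistic at $v$, namely the value computed from the first coordinates.

Put $\lambda=\gamma^2/q$, where $\gamma\in(0,1)$ is a small constant chosen below. The first model has tree $\tau_0$ and law $P_0$. The second assigns the laws $(1-\lambda)P_0+\lambda Q_j$ to the contexts of $\bar\tau$. Their pairwise distances are
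$$
\lambda D(Q_i,Q_j)\ge\frac{c\gamma^2}{q^2(q+S(\log n))},
$$
as required.

Let $(Y_m)$ be a sample from the first model. Obtain a sample from the second by replacing $Y_m$ with an independent draw $Y_m'$ from the appropriate $Q_j$ whenever an independent Bernoulli variable $B_m$ of mean $\lambda$ equals one. Fix paths in $\mathcal E$, a string $u\in\mathcal U$ and a set $O=\{y:\langle y,W_i\rangle\le x\}$. The replacement changes $\hat Q^u(O)$ by
$$
\frac1{n_u}\sum_{m:\,X_{m-L+1}^m=u}B_m\big(1_O(Y_m')-1_O(Y_m)\big).\tag{A.10}
$$
The mean of (A.10) is within $n^{-2}$ of $\lambda(Q_1-P_0)(O)$. The latter does not depend on $u$, so it cancels in every two-sample comparison.

The sets $O$ cut out at most $N'(k+1)$ subsets of any $k$ points. Their Vapnik–Chervonenkis dimension is thus at most $Cq$. For such a class, the expected supremum of a Rademacher sum over $k$ points is at most $C\sqrt{qk}$ (Vershynin, 2018, Section 8.3). After symmetrization, only the indices with $B_m=1$ contribute to (A.10). Its largest deviation from its mean, over all $O$, therefore has expectation at most
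$$
C\sqrt{q\lambda/n_u}\le C\gamma/\sqrt n.
$$
By Markov's inequality, for small $\gamma$ and large $n$, with probability at least $1-\epsilon/5$ no statistic $\Delta^{W_i}(v)$ changes by more than $\sqrt\gamma$.

At a node with one child the statistic is zero in both samples. At any other node, $\Delta_0(v)$ is the maximum of a bounded number of two-sample statistics. Each of these converges in law to the Kolmogorov distribution, which has a uniformly continuous distribution function. So for small $\gamma$ and large $n$, uniformly in $t_1$, the probability that $|\Delta_0(v)-t_1|\le\sqrt\gamma$ at some such node is at most $\epsilon/5$.

Finally, (A.1) fails with probability at most $\epsilon/5$ for large $n$. With probability at least $1-\epsilon$, all votes thus agree in the two samples, and Algorithm 2 returns the same tree on both, whatever $t_2$. That tree is wrong for at least one of the two models. ∎
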